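# Prescribing the limit law of a weighted Wasserstein test of fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hilbert–Schmidt regime, the centred weighted Wasserstein statistic for fit to a location–scale family has a null limit of the form $\sum\lambda_k(Z_k^2-1)$. We ask which sequences $(\lambda_k)$ occur. Suppose the density is positive and $C^3$ on its support, and satisfies the Csörgő–Révész condition and a tail condition that holds whenever the support is unbounded. Then every positive, strictly decreasing, square-summable sequence for which $\lambda_k^{-1/2}$ has bounded increments is produced by a strictly positive, in general unbounded, weight. In particular, each such family has weighted Wasserstein tests with exactly the Shapiro–Wilk, Cramér–von Mises and Anderson–Darling limit laws. Lower bounds show that, in this regime, $\lambda_k=k^{-s}$ occurs for such a family if and only if $1/2<s\le2$, and that the tail condition is necessary for the Shapiro–Wilk law.

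*Keywords:* asymptotically distribution-free tests; inverse spectral problem; Krein string; location–scale families; weighted Wasserstein distance

## 1. Introduction

Let $F$ be a distribution function with density $f$ and quantile function $Q$, and put $g=f\circ Q$. We assume throughout that $f$ is positive and $C^3$ on the open interval $\{0<F<1\}$, and that it satisfies the condition of Csörgő and Révész (1978),
$$\sup_{0<t<1}t(1-t)|g'(t)|/g(t)<\infty. \tag{1.1}$$
A *weight* is a measurable $w\ge0$ on $(0,1)$ with $0<\int(1+Q^2)w<\infty$. If $F_n^{-1}$ is the empirical quantile function of an i.i.d. sample, the weighted Wasserstein statistic for fit to the location–scale family of $F$ is
$$\mathcal R_n^w=\frac{\min_{a,b}\int_0^1(F_n^{-1}-a-bQ)^2w}{\min_a\int_0^1(F_n^{-1}-a)^2w}.$$
Multiplying $w$ by a constant does not change it. So we set $dm=w\,g^{-2}dt$ and normalize $w$ by
$$\mathcal N(m):=\min_a\int(Q-a)^2g^2\,dm=1 .$$
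We call $w$ *admissible* if
$$\iint(s\wedge t-st)^2\,dm(s)\,dm(t)<\infty. \tag{1.2}$$
Let $K_m$ be the operator on $L_2(m)$ with kernel $s\wedge t-st$, let $V=\operatorname{span}(g,gQ)$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The *spectrum* of an admissible weight is the sequence $\nu_1\ge\nu_2\ge\cdots$ of non-zero eigenvalues of $\Pi K_m\Pi$.

For bounded admissible weights, and under conditions at the end-points, del Barrio, Giné and Utzet (2005, Theorems 5.1 and 5.2) proved that under the null hypothesis
$$n\mathcal R_n^w-c_n\to_d\sum_k\nu_k(Z_k^2-1), \tag{1.3}$$
where the $c_n$ are constants and the $Z_k$ are independent standard normal. The only general information on this limit that their theorems provide is $\sum\nu_k^2<\infty$. We study how much more can be said.

### 1.1. Attainable limit laws

Consider the tail condition
$$\inf_{0<t<1}\frac{g^2(t)}{t(1-t)}=0. \tag{1.4}$$
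It holds whenever the support is unbounded, because the support has length $\int dt/g$. Our main result, Theorem 5.1, says that under (1.4) every sequence with
$$\lambda_1>\lambda_2>\cdots>0,\qquad\sum_k\lambda_k^2<\infty,\qquad\sup_k\big(\lambda_{k+1}^{-1/2}-\lambda_k^{-1/2}\big)<\infty \tag{1.5}$$
is the spectrum of a strictly positive admissible weight for which (1.3) holds. Thus the choice of weight alone can give the normal, exponential, logistic, Gumbel and Cauchy families one and the same limit law.

Theorem 2.2 shows that this is close to everything.

* Every spectrum satisfies $\inf k^2\nu_k>0$ and $\nu_{k+1}/\nu_k\to1$, and no value occurs in it more than three times.
* The last condition in (1.5) holds for the spectrum of every admissible weight that is positive and $C^1$ on some interval.
* If (1.4) fails, every spectrum is summable.

Under (1.4), the two theorems characterize the spectra among strictly decreasing sequences for which the increments of $\lambda_k^{-1/2}$ have a limit in $[0,\infty]$. We do not classify sequences with repeated terms or with irregular unbounded increments. Our weights come from a fixed point theorem and cannot in general be bounded (Example 5.2). We make no claim about power or speed of convergence.

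### 1.2. Earlier work and method

For the normal family and constant $w$ one has $\nu_k=1/(k+2)$ (del Barrio *et al.* 1999). This is the law of de Wet and Venter (1972), which is also the limit of the Shapiro–Wilk statistic (Leslie *et al.* 1986). De Wet (2002), Csörgő (2002; 2003) and Balogh and Krauczi (2014) study weights adapted to particular families and the resulting limits. The usual route to a limit that does not depend on the family is to transform the empirical process (Khmaladze 1981). We know of no earlier result that prescribes the limit of $\mathcal R_n^w$.

The eigenvalue problem for $K_m$ is that of a string with mass distribution $m$. Its inverse theory is due to Krein (see Kac and Krein 1974), and Eckhardt (2014) treats singular strings with trace-class resolvent. That theory produces a measure, which need not have a density, and it does not cover the non-local operator $\Pi K_m\Pi$. The closest result on densities is that of Bessonov (2018): even sampling measures for a Paley–Wiener space are spectral measures of strings generated by Muckenhoupt weights. Section 3 follows his scheme of truncating the measure and passing to the limit in reproducing kernels, and adds the quantitative estimates that we need.

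Prescribing eigenvalues by assembling weakly coupled pieces is an idea found in Colin de Verdière (1987) and Behrndt and Khrabustovskyi (2022). Here the pieces must fill almost all of $(0,1)$, each brings infinitely many eigenvalues that must all land on the given sequence, and all of them interact through $\Pi$.

Section 2 reduces the problem to one about eigenvalues and proves the lower bounds. Section 3 constructs the pieces, Section 4 measures the effect of adding one, and Section 5 assembles them.

## 2. Reduction to an eigenvalue problem, and restrictions on the spectrum

We first need (1.3) for unbounded weights. For $0<t\le y\le1/2$ put
$$E(t,y)=g^2(t)\Big(\frac y{g^2(y)}+\frac{(Q(y)-Q(t))^2}y\Big),\qquad\mathcal E(m,y)=\int_0^yE(t,y)\,dm(t).$$
Let $\mathcal E^*(m,y)$ be the same quantity after the reflection $t\mapsto1-t$.

**Proposition 2.1.** *If $w>0$ is admissible and $\mathcal E(m,y)+\mathcal E^*(m,y)\to0$ as $y\to0$, then (1.3) holds. If also $\sum\nu_k<\infty$, we may take $c_n=\sum\nu_k$.*

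**Proof.** By invariance we may sample from $F$. Let $v_n=\sqrt n(F_n^{-1}-Q)$, and let $u_n$ be the underlying uniform quantile process. Norms and inner products are those of $L_2(w\,dt)$, and a subscript $n$ restricts them to $I_n=[1/n,1-1/n]$.

By (1.2), the numbers $2^{-k}m([2^{-k-1},2^{-k}])$ and their analogues at $1$ are square summable, so they tend to zero. Summing over dyadic intervals gives
$$n^{-1/2}\int_{I_n}\sqrt{t(1-t)}\,dm\to0,\qquad m(I_n)/n\to0,\qquad d_n:=\int_{I_n}t(1-t)\,dm=O(\log n).$$
The two limits, with (1.1) and (1.2), are the hypotheses of Lemma 2.3 and Theorem 4.2 of del Barrio, Giné and Utzet (2005). Neither result requires a bounded weight. The lemma states that $\|v_n\|_n^2-\|u_n/g\|_n^2$ and $\|v_n-u_n/g\|_n$ tend to zero in probability. The theorem states that, for any finite set of $e_l\in L_2(w\,dt)$,
$$\|u_n/g\|_n^2-d_n-\sum_l\langle u_n/g,e_l\rangle_n^2\to_d\int(B^2-\mathrm EB^2)\,dm-\sum_l\langle B/g,e_l\rangle^2, \tag{2.1}$$
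where $B$ is a Brownian bridge and the integrals are limits in mean square. Comparing with the empty set of $e_l$ shows that the inner products on the left are $O_P(1)$.

By (1.1), $g(t)/g(1/n)$ is bounded above and below when $nt$ is. Hence $\min_iX_i-Q(1/n)=O_P(1/(ng(1/n)))$, and so
$$\int_0^{1/n}v_n^2w=O_P(1)\,\mathcal E(m,1/n)\to0$$
in probability. The other end is similar. Thus (2.1) holds with $v_n$ in place of $u_n/g$ and without the subscripts $n$.

Let $e_1,e_2$ be an orthonormal basis of $\operatorname{span}(1,Q)$. The left side of (2.1) is then the numerator of $n\mathcal R_n^w$ minus $d_n$. The right side is the centred Gaussian quadratic form with operator $K_m^{1/2}\Pi K_m^{1/2}$, minus the constant $c=\operatorname{tr}((I-\Pi)K_m)$. The numerator is $O_P(\log n)$, and the square root of the denominator differs from $1$ by at most $\|v_n\|/\sqrt n$. So (1.3) holds with $c_n=d_n-c$, which tends to $\sum\nu_k$ when this sum is finite. □

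Let $H=H_0^1(0,1)$, with squared norm $\int u'^2$. On $X=H\times V$ define
$$a(u,v)=\int u'^2\,dt,\qquad b_m(u,v)=\int(u-v)^2\,dm .$$
If $\iota$ is the embedding of $H$ in $L_2(m)$, then $K_m=\iota\iota^*$. So the $\nu_k=\nu_k(m)$ are the non-zero eigenvalues of $T_m=\iota^*\Pi\iota$, whose quadratic form is $\min_vb_m(u,v)$. These definitions also apply to finite measures whose support is compact in $(0,1)$ and has at least two points.

We will use two continuity properties. Being a Schur complement, $T_m$ is a Lipschitz function of $b_m$ in norm, as long as $b_m$ stays bounded and uniformly positive on $V$. By the Arzelà–Ascoli theorem, $b_m$ is norm continuous under weak convergence of measures carried by a fixed compact subset of $(0,1)$.

The *frequencies* of $m$ on a closed subspace $Y\subset X$ are the square roots of the min–max values of $a/b_m$ on $Y$. The number $N(z)$ of frequencies below $z$ is the negative index of $a-z^2b_m$ on $Y$. On $X$ the frequencies are $0,0,\nu_1^{-1/2},\nu_2^{-1/2},\dots$.

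**Theorem 2.2.** *The spectrum of an admissible weight has the following properties.*

(i) *$\sum\nu_k^2<\infty$, and $\nu_{k+3}<\nu_k$ for all $k$.*

(ii) *$\inf k^2\nu_k>0$ and $\nu_{k+1}/\nu_k\to1$.*

(iii) *If $w$ is positive and $C^1$ on some interval, then $\nu_k^{-1/2}$ has bounded increments.*

(iv) *If (1.4) fails, then $\sum\nu_k<\infty$.*

**Proof.** The eigenvalues $\bar\nu_k$ of $K_m$ satisfy
$$\bar\nu_{k+2}\le\nu_k\le\bar\nu_k. \tag{2.2}$$
Two solutions in $H$ of $-\bar\nu u''=u\,dm/dt$ have a constant Wronskian $W$. By Hardy's inequality $W/t$ is integrable, so $W=0$. Hence the $\bar\nu_k$ are simple, and (i) follows. If (1.4) fails, then $\sum\bar\nu_k=\int t(1-t)\,dm\le C\int w$, which proves (iv).

Take a compact interval $I\subset(0,1)$ with $\ell=\int_I\sqrt{dm/dt}\,dt>0$. Let $N_I$ count the frequencies of the string $m|_I$ with fixed ends. Imposing $u=0$ at the ends of $I$ has codimension two, and splits the problem for $K_m$ into a direct sum. With (2.2) this gives
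$$N(z')-N(z)\ge N_I(z')-N_I(z)-4,\qquad 0<z<z' .$$
Krein's formula $N_I(z)\sim\ell z/\pi$ (Kac and Krein 1974) now gives (ii). If $dm/dt$ is positive and $C^1$ on $I$, the Prüfer transformation gives $N_I(z)=\ell z/\pi+O(1)$, and (iii) follows. □

## 3. Absolutely continuous strings with prescribed frequencies

Let $\mathcal P_r$ be the space of functions $\xi\mapsto\int_0^rh(s)e^{i\xi s}ds$ with $h\in L_2$, and let $\Pi_r$ be the orthogonal projection of $L_2(\mathbb R)$ onto it. We recall the basic facts about Krein systems (Denisov 2006, Sections 3 and 4).

Let $\sigma$ be real, even and compactly supported, with $\|\sigma\|_\infty<1$. Define $h_r\in\mathcal P_r$ by $h_r=-\Pi_r(\sigma(1+h_r))$. For real $\xi$ put $P_*=1+h_r$ and $P=e^{ir\xi}\overline{P_*}$. Then
$$\partial_rP=i\xi P-AP_*,\qquad\partial_rP_*=-AP,\qquad A(r)=\frac1{2\pi}\int\sigma P_*e^{-ir\xi}d\xi, \tag{3.1}$$
and $A$ is real and continuous. With the norm of $L_2((1+\sigma)d\xi/2\pi)$, the space $\mathcal P_r$ has reproducing kernel
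$$k_r(\xi,\xi')=i\,\frac{P_*(\xi)\overline{P_*(\xi')}-P(\xi)\overline{P(\xi')}}{\xi-\xi'}. \tag{3.2}$$
We associate with $\sigma$ the function $P_*(r,0)=\exp(-\int_0^rA)$.

**Lemma 3.1.** *Let $\sigma$ be real and even, with $\|\sigma\|_\infty$ below a sufficiently small absolute constant. Let $y_n$ be the function associated with $\sigma_n=\sigma1_{[-2^n,2^n]}$, $n\ge0$. Then $y_n$ converges a.e. on $[0,\pi]$ to a positive function $y$, and on this interval*
$$\|y^p-y_n^p\|_4\le C2^{-n/10},\qquad\|y_n^p\|_{C^1}\le C4^n,\qquad|p|\le4 .$$

**Proof.** Put $\epsilon=\|\sigma\|_\infty$ and $N=2^n$. For $n\ge1$ consider $\sigma^s=\sigma_{n-1}+s(\sigma_n-\sigma_{n-1})$, $0\le s\le1$. By the M. Riesz theorem the $\Pi_r$ are uniformly bounded on $L_4$. The Neumann series therefore gives $\|h_r\|_q\le C\epsilon N^{1/q}$ for $q=2,4$, and so $|A|\le C\epsilon N$. The same bounds hold for $\sigma_0$.

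Differentiate the equation for $h_r$ in $s$ and pair the result with $k_r(\cdot,0)$. Since $|P_*|^2$ is even in $\xi$, we obtain
$$\partial_s\log P_*(r,0)=\frac1{2\pi i}\int_{N/2<|\xi|\le N}\sigma(\xi)e^{-ir\xi}P_*(r,\xi)^2\,\frac{d\xi}\xi. \tag{3.3}$$
This is bounded by $C\epsilon$.

For a bound in $L_2(dr)$, note that $h_r$ is the orthogonal projection of $-\sigma^s/(1+\sigma^s)$ onto $\mathcal P_r$ in $L_2((1+\sigma^s)d\xi)$. So $r\mapsto h_r$ is continuous and has orthogonal increments. We can therefore divide $[0,\pi]$ into $J=\lceil\sqrt N\rceil$ intervals on each of which $\|h_r-h_{r'}\|_2^2\le CN/J$.

On each of these intervals, replace $P_*(r,\cdot)$ in (3.3) by its value at the left end. By Cauchy–Schwarz the error is at most $CJ^{-1/2}$. By Plancherel's theorem and the $L_4$ bound, the new expression has squared $L_2(dr)$ norm at most $C/N$ on each interval. Hence (3.3) has norm at most $C(J^{-1/2}+(J/N)^{1/2})\le CN^{-1/4}$.

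Integrating in $s$, we get
$$\|\log(y_n/y_{n-1})\|_\infty\le C\epsilon,\qquad\|\log(y_n/y_{n-1})\|_2\le C2^{-n/4}.$$
Thus $\log y_n$ converges a.e., $|\log y_n|\le C\epsilon(n+1)$, and $\|y_n^p-y_{n-1}^p\|_4\le Ce^{C\epsilon n}2^{-n/8}$. Also $(y_n^p)'=-pAy_n^p$. For small $\epsilon$ the lemma follows. □

Let $\beta$ and then $\epsilon_0$ be small absolute constants, and put $\gamma=\beta/4$. Given a sequence $(\delta_i')$ with
$$|\delta_i'|\le\beta/8,\qquad\Big|\sum_{i\le n}(-1)^i\delta_i'\Big|\le\beta\quad\text{for all }i,n\ge1, \tag{3.4}$$
let $\mathcal B$ be the set of sequences $x$ with $|x_i-(i-\beta+\delta_i')|\le\epsilon_0i^{-\gamma}$, with the product topology. The shift by $-\beta$ makes the eigenfunctions small at the ends of the string, which is what will decouple it from its neighbours.

**Proposition 3.2.** *For each $x\in\mathcal B$ there is a probability measure $\mathfrak m_x$ on an interval $[-L,L]$, $1/C\le L\le C$, with a.e. positive density, such that the problem*
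$$-\phi''=z^2\phi\,d\mathfrak m_x/dt,\qquad\phi'(\pm L)=0,$$
*has exactly the frequencies $z=0,x_1,x_2,\dots$. Its $L_2(\mathfrak m_x)$-normalized eigenfunctions satisfy*
$$|\phi_k(\pm L)|\le Ck^{-2\gamma},\qquad\Big|\int\phi_k\zeta\,dt\Big|\le Ck^{-2\gamma}\|\zeta\|_{C^1},\qquad k\ge1. \tag{3.5}$$
*The constant $C$ is absolute. Both $L$ and, in the weak topology, $\mathfrak m_x$ are continuous in $x$.*

**Proof.** *Step 1: a spectral measure.* Put $x_0=0$, $x_{-j}=-x_j$ and $\delta_j=x_j-j$. For even $k$ with $|k|\le2n$, let
$$\rho_{n,k}=\prod_{|j|\le2n,\ j\ne k}\Big(\frac{x_k-x_j}{k-j}\Big)^{(-1)^{j+1}}.$$
Then $\log\rho_{n,k}=\sum(-1)^j\delta_j/(k-j)+O(\beta)$. By (3.4) and Abel summation, the part $-\beta+\delta_j'$ of $\delta_j$, extended as an odd sequence, contributes $O(\beta)$. The rest contributes at most $\epsilon_0\sum_{j\ne0,k}|j|^{-\gamma}/|k-j|$, which is at most $\beta$ if $\epsilon_0$ is small. The same estimates show that $\rho_k=\lim_n\rho_{n,k}$ exists and is continuous in $x$. Both $\rho_{n,k}$ and $\rho_k$ are even in $k$ and equal $1+O(\beta)$.

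The rational function $R_n(z)=\prod_{|j|\le2n}(z-x_j)^{(-1)^{j+1}}$ has residue
$$\rho_{n,2i}\,4^{-2n}\binom{2n+2i}{n+i}\binom{2n-2i}{n-i}$$
at $x_{2i}$, and these residues sum to one. Expand $\pi nR_n(z)/z$ in partial fractions in $z^2$. The poles with $|k|>n$ contribute $O(1/n)$, and dominated convergence applies to the others. Hence
$$\pi nR_n(z)/z\to G(z):=\sum_{k\text{ even}}\frac{\rho_k}{z^2-x_k^2}.$$
So $G$ vanishes at $x_1,x_3,\dots$. It has no other positive zeros, since it is strictly monotone between consecutive non-negative poles.

Let $\mu$ have mass $\rho_k/\pi$ at $x_k$, and let $\mu_0$ have mass $1/\pi$ at $k$, for every even $k$. Take a real even Schwartz function $\Psi$ whose Fourier transform is $1$ on $[-\pi,\pi]$, and put $\sigma=2\pi\Psi*(\mu-\mu_0)$. Then $\|\sigma\|_\infty=O(\beta)$. By Parseval's identity for $\mu_0$,
$$\int|h|^2d\mu=\frac1{2\pi}\int|h|^2(1+\sigma)\,d\xi,\qquad h\in\mathcal P_\pi .$$
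By Kadec's $1/4$ theorem (see Young 1980), restriction maps $\mathcal P_\pi$ bijectively onto $L_2(\mu)$.

*Step 2: the string.* Let $y$ be given by Lemma 3.1. Define a string on $[0,L]$ by
$$dt=\tfrac12y^{-2}dr,\qquad d\mathfrak m=\tfrac12y^2dr,\qquad0\le r\le\pi .$$
Its density is $y^4$. Its length and mass are at most $C$, and their product is at least $\pi^2/4$. Let $\varphi_\xi,\chi_\xi$ solve $d\varphi=-\xi\chi\,dt$, $d\chi=\xi\varphi\,d\mathfrak m$, with initial values $1,0$.

If $y$ is replaced by $y_n$, then (3.1) gives $e^{-ir\xi/2}P=y_n\varphi+i\chi/y_n$. So (3.2) becomes
$$e^{-i\pi(\xi-\xi')/2}k_\pi(\xi,\xi')=2\,\frac{\chi_\xi\varphi_{\xi'}-\varphi_\xi\chi_{\xi'}}{\xi-\xi'}\Big|_{r=\pi}=2\int(\varphi_\xi\varphi_{\xi'}\,d\mathfrak m+\chi_\xi\chi_{\xi'}\,dt). \tag{3.6}$$
As $n\to\infty$, we have $y_n^{\pm2}\to y^{\pm2}$ in $L_1$, and the inverses of $I+\Pi_\pi\sigma_n$ converge strongly on $\mathcal P_\pi$. Hence (3.6) holds for $y$ and for the kernel of $\mathcal P_\pi=L_2(\mu)$.

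This kernel vanishes at pairs of distinct atoms of $\mu$, and equals $\pi/\rho_k$ at $(x_k,x_k)$. Taking $\xi'=0$ shows that $\chi_\xi(L)=0$ at every atom. It has no other real zero $\xi_0$, for otherwise $\xi k_\pi(\xi,0)/(\xi-\xi_0)$ would be a non-zero element of $\mathcal P_\pi$ vanishing $\mu$-a.e.

So the Neumann frequencies on $[0,L]$ are $x_0,x_2,\dots$. By (3.6), the normalized eigenfunctions have squared values $2\rho_0/\pi,4\rho_2/\pi,4\rho_4/\pi,\dots$ at $t=0$. The Green function at $(0,0)$ is therefore $-2G(z)/\pi$. Its zeros $x_1,x_3,\dots$ are the frequencies with a Dirichlet condition at $0$.

Reflecting about $0$ gives a string on $[-L,L]$, of mass $M$ say, with the required frequencies. Each $y_n$ is continuous in $x$, and the convergence in Lemma 3.1 is uniform. So the string is continuous in $x$.

*Step 3: the estimates.* Let $\psi$ solve the string equation with $\psi(-L)=1$, $\psi'(-L)=0$. Hadamard's theorem gives $-\psi'(L)=Mz^2\prod_{i\ge1}(1-z^2/x_i^2)$. At $z=x_k$ we have $\int\psi^2d\mathfrak m=-\psi(L)\,\partial\psi'(L)/\partial(z^2)$, and $|\psi(L)|=1$ by symmetry. Hence
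$$\phi_k(\pm L)^{-2}=M\prod_{i\ge1,\ i\ne k}|1-x_k^2/x_i^2| .$$
The product equals $1/2$ when $x_i=i$ for all $i$. Expanding about that case, its logarithm is
$$\sum_{i\ne k}\delta_i\Big(\frac1{i-k}+\frac1{i+k}-\frac2i\Big)+O(1).$$
The coefficients with $i<k$ are negative and sum to $-3\log k+O(1)$. The others are positive and sum to $\log k+O(1)$. Since $-5\beta/4\le\delta_i\le-3\beta/4$, the logarithm is at least $\beta\log k-C$. This is the first bound in (3.5).

For the second, write $\int\phi_k\zeta\,dt=\int\phi_k\zeta y^{-4}d\mathfrak m$. By Lemma 3.1 and Hölder's inequality, replacing $\zeta y^{-4}$ by $Z=\zeta y_n^{-4}$ costs at most $C2^{-n/10}\|\zeta\|_\infty$. Since $dr/dt=2y^2$ and $\int y^4dt=M$,
$$\Big|\int\phi_kZ\,d\mathfrak m\Big|=x_k^{-2}\Big|\int\phi_k'Z'\,dt\Big|\le x_k^{-1}\|Z'\|_{L_2(dt)}\le Ck^{-1}4^n\|\zeta\|_{C^1}.$$
Take $2^n$ of order $k^{1/3}$, and $\beta\le1/15$. Finally, divide the measure by $M$ and dilate the interval by $M$. This leaves the frequencies unchanged. □

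## 4. The effect of adding one string

### 4.1. Decoupling

The *cell* with shape $x\in\mathcal B$, centre $t_0$, mass $M$ and scale $s$ is the image of $M\mathfrak m_x$ under $t\mapsto t_0+t/(Ms^2)$. It occupies an interval $I$ of length $2L/(Ms^2)$. Its non-zero Neumann frequencies, which we call *internal*, are the numbers $sx_i$. Normalize its eigenfunctions $\psi_i$ by $\int_I\psi_i'^2=1$. If $I\subset(0,1)$, then (3.5) and an integration by parts give
$$\max_{\partial I}|\psi_i|\le C|I|^{1/2}i^{-1-2\gamma},\qquad\Big|\int_I\psi_i'v'\Big|\le C|I|^{1/2}i^{-1-2\gamma}\|v\|_{C^3(I)}. \tag{4.1}$$

Fix a norm $|\cdot|$ on $V$. Let $m$ be a finite sum of cells and point masses with disjoint supports in $(0,1)$, such that
$$|v|^2\le C_0\,(a+b_m)(u,v)\quad\text{on }X. \tag{4.2}$$
To *freeze* a cell means to restrict to those $(u,v)$ for which $u-v$ is constant on it.

**Lemma 4.1.** *Let $I$ be a cell of $m$ with scale $s$, at distance at least $d$ from $\{0,1\}$ and from the rest of the support. Suppose that $\|v\|_{C^3(I)}\le\kappa|v|$ on $V$. Let $N$ count the frequencies of $m$ when some set of other cells is frozen. Let $N^I$ count the frequencies when $I$ is frozen too, together with the internal frequencies of $I$. For a large absolute constant $C_1$, put*
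$$\epsilon^2=|I|(1/d+C_0\kappa^2),\qquad\tau=C_1(\epsilon+\epsilon^2)(1+z/s)^{-1-2\gamma}.$$
*If $z\ge1$ and $\tau\le1/10$, then $N^I(z-2\tau z)\le N(z)\le N^I(z+2\tau z)$.*

**Proof.** Extend each $\psi_i$ to $H$ by letting it fall linearly to zero over a length $d$ on each side of $I$. Every element of the given subspace is uniquely $(u+\sum c_i\psi_i,v)$, with $c\in\ell_2$ and $u-v$ constant on $I$. At this element the form $a-z^2b_m$ equals
$$(a-z^2b_m)(u,v)+\sum_i\alpha_ic_i^2+R,\qquad\alpha_i=1-z^2/(sx_i)^2 .$$
Here $R$ consists of $2\sum c_i\int_I\psi_i'v'$ and of the contributions to $a$ from the two extensions.

Put $W=(a+z^2b_m)(u,v)$ and $U=\epsilon\sum|c_i|i^{-1-2\gamma}$. By (4.1) and (4.2),
$$|R|\le C(U\sqrt W+U^2)\le\tau W+CU^2/\tau .$$
Treating separately the boundedly many $i$ with $|x_i-z/s|\le1$, we find
$$\sum_i\frac{i^{-2-4\gamma}}{\tau+|\alpha_i|/2}\le\frac C\tau(1+z/s)^{-2-4\gamma}+C(1+z/s)^{-1-2\gamma}.$$
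For large $C_1$, Cauchy–Schwarz now gives $|R|\le\tau W+\sum(\tau+|\alpha_i|/2)c_i^2$. So the form lies between the two direct sums
$$\big((1\pm\tau)a-(1\mp\tau)z^2b_m\big)(u,v)+\sum_i\big(\alpha_i\pm(\tau+|\alpha_i|/2)\big)c_i^2 .$$
Comparing negative indices proves the lemma. □

### 4.2. The stages of the construction

Let $(\lambda_k)$ satisfy (1.5), put $\omega_k=\lambda_k^{-1/2}$, and let $\Gamma$ bound the increments of $\omega_k$. Put $\bar g(t)=g^2(t)/t$, and assume that $\liminf_{t\to0}\bar g(t)=0$. The set
$$\mathcal T=\{0<t<1/4:\ \bar g(t)<2\bar g(y)\text{ for all }y\in[t,1/2]\}$$
is open. Minimizing $\bar g$ over intervals $[t_0,1/2]$ shows that $\inf_{\mathcal T}\bar g=0$. Since
$$g(t)(Q(y)-Q(t))=\sqrt t\int_t^y\big(\bar g(t)/\bar g(r)\big)^{1/2}r^{-1/2}dr,$$
we have for $t\in\mathcal T$, using dominated convergence for the limit,
$$E(t,y)\le10t,\qquad g^2(t)(1+Q^2(t))/t\to0\quad\text{as }\bar g(t)\to0. \tag{4.3}$$

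We build measures $m_0,m_1,\dots$ that depend continuously on parameters $\theta_k$ ranging over compact intervals $\Theta_k$. Let $\Theta_0=[1/2,3/2]$. Let $m_0$ consist of two equal point masses, at $1/3$ and $2/3$, with $\mathcal N(m_0)=\theta_0$. The map $v\mapsto(v(1/3),v(2/3))$ is injective on $V$. So (4.2) holds with one constant $C_0$ for all measures that contain these masses, or short cells replacing them.

Stage $j\ge1$ creates one cell, of scale $s=s_j\ge2^{j+3}\Gamma$. It uses a set $\Lambda_j$ of positive indices not used before, consisting of $k(1)<k(2)<\cdots$ and, if $j\ge3$, one more index $k(0)$. Neither $s_j$ nor $\Lambda_j$ depends on the parameters. We write $S_j=\Lambda_1\cup\dots\cup\Lambda_j$.

*The shape.* Fix a subsequence $\Omega$ of $(\omega_k)$ that starts at $\omega_1$ and has increments in $[\Gamma,2\Gamma]$. An interval of length $\ell$ in $[\omega_1,\infty)$ contains at least $\ell/(2\Gamma)-1$ points of $\Omega$. Of these, stage $l$ uses at most $2\ell/s_l+2$. So for $\ell=4\Gamma(2j+3)$ the interval contains a point of $\Omega$, other than $\omega_{k(0)}$, that was not used before stage $j$.

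For large $s$, choose such a point $\omega_{k(i)}=s(i-\beta+\delta_i')$ with $|\delta_i'|\le\ell/s$ for each $i\ge1$. The sign of $\delta_i'$ is at our disposal, so the alternating partial sums can be kept within $\ell/s$. Thus (3.4) holds. Set
$$\Theta_{k(i)}=\{\theta:|\theta-\omega_{k(i)}|\le\epsilon_0si^{-\gamma}\},\qquad x_i=\theta_{k(i)}/s .$$

*The centre, mass and scale.* There are three cases.

*Case A ($j=1,2$).* Replace one of the two point masses by a cell with the same centre and mass. Take $s$ large.

*Case B ($j\ge3$ odd).* Let $k(0)$ be the least index outside $S_{j-1}$, and let $\Theta_{k(0)}=[\omega_{k(0)}/2,2\omega_{k(0)}]$. Add a cell with centre $t\in\mathcal T$ and mass $1/(t\theta_{k(0)}^2)$. Take $\bar g(t)$ small, which forces $t$ to be small, and then take $s$ large.

*Case C ($j\ge4$ even).* The components of $(0,1)\setminus\operatorname{supp}m_{j-1}$ are called gaps. They can be labelled independently of the parameters. Choose an oldest gap, which is never the one adjacent to $0$, and let $D$ be its length.

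Let $\kappa$ be the least constant such that, for all parameter values, $\|v\|_{C^3}\le\kappa|v|$ on this gap, or on its left three quarters if it ends at $1$. Put $C_2=4+\kappa\sqrt{C_0}$. Take a large unused point $\omega_{k(0)}\in\Omega$, and let $\Theta_{k(0)}=[\omega_{k(0)}/(4C_2),4C_2\omega_{k(0)}]$. Add a cell at the midpoint of the gap, with mass $1/(D\theta_{k(0)}^2)$ and scale $s=C_3\omega_{k(0)}$. Here $C_3$ is a sufficiently large non-decreasing function of $\kappa$. The cell covers a fraction
$$\frac1{CC_2^2C_3^2}\le\frac{|I|}D\le\frac{CC_2^2}{C_3^2} \tag{4.4}$$
of the gap.

Let $p_k^{(j)}$, $k\in S_j$, be the non-zero frequencies of $m_j$ on $X$, in increasing order. Put $\eta_0=\min(1,\omega_1^{1+\gamma}/4)$.

**Proposition 4.2.** *Suppose the stages before $j$ are fixed, with $p_k^{(j-1)}/\omega_k$ bounded away from zero uniformly in $k$ and the parameters. Let $\eta>0$. If the quantities called large or small above are sufficiently so, there are continuous positive functions $\tilde\theta_k$, $k\in\Lambda_j$, of the parameters such that, for all parameter values:*

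(i) *$(\omega_k+e)\theta_k/\tilde\theta_k\in\Theta_k$ whenever $k\in\Lambda_j$ and $|e|\le\eta_0\omega_k^{-\gamma}$;*

(ii) *if $q_k^{(j)}$, $k\in S_j$, is the increasing rearrangement of the numbers $p_k^{(j-1)}$, $k\in S_{j-1}$, and $\tilde\theta_k$, $k\in\Lambda_j$, then $|p_k^{(j)}-q_k^{(j)}|\le\eta\,\omega_k^{-\gamma}$.*

*Moreover, $p_k^{(j)}/\omega_k$ is uniformly bounded away from zero.*

**Proof.** We write $C'$ for constants that may depend on the earlier stages, but not on the parameters or on the choices made at stage $j$. By compactness, the old cells are at distance at least $1/C'$ from each other and from the new cell.

Let $m_j$ have $J$ cells and point masses. Let $r_1\le\dots\le r_J$ be its frequencies when all cells are frozen. Let $r_1'\le r_2'\le\cdots$ be its frequencies when only the old cells are frozen, so that $r_l'\le r_l$. Define
$$\tilde\theta_{k(i)}=r_{J+i}'\quad(i\ge1),\qquad\tilde\theta_{k(0)}=\begin{cases}\theta_{k(0)}&\text{in Case B},\\ r_J'&\text{in Case C}.\end{cases}$$
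These functions are continuous. To see this, replace $u$ by $u-\chi v$, where $\chi$ is a smooth cut-off equal to $1$ near the support. Then make a piecewise affine change of variable that fixes the positions of the cells. The subspace becomes fixed, and both forms depend continuously on the parameters in norm.

*The frozen frequencies.* Test with $v=0$ and with disjointly supported trapezoidal functions, each equal to $1$ on one cell or point mass. In Case B the new trapezoid lives on $[0,2t]$. We get $r_J\le C'$ in Cases A and B. In Case C take $C_3$ so large that $|I|\le D/2$, and give the new trapezoid sides of width $D/8$. We get $r_{J-1}\le C'$ and $r_J\le4\theta_{k(0)}$.

In Case C we also need a lower bound. Suppose $u-v$ is zero on the old cells and constant on the new one. Then (4.2) for $m_{j-1}$ gives $|v|^2\le C_0a$. So the constant is at most $\sqrt{Da}+D\kappa|v|\le C_2\sqrt{Da}$ in absolute value. These pairs have codimension $J-1$ in the frozen subspace, and hence $r_J\ge\theta_{k(0)}/C_2$.

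*Proof of (i).* Apply Lemma 4.1 to the new cell. We can arrange that $r_J\le s/2$ and that $\epsilon$ is below any given absolute constant. In Cases A and B this is done by taking $s$ large, and in Case C by the choice of $C_3$ and (4.4). The $(J+i)$th frequency counted by $N^I$ is then $\theta_{k(i)}$, so
$$|\tilde\theta_{k(i)}/\theta_{k(i)}-1|\le C\epsilon\,i^{-1-2\gamma},\qquad i\ge1 .$$
For $k=k(i)$ it follows that
$$|(\omega_k+e)\theta_k/\tilde\theta_k-\omega_k|\le(C\epsilon s+2)i^{-\gamma}\le\epsilon_0si^{-\gamma}.$$
For $k=k(0)$ note that $|e|\le\omega_k/4$. This settles Case B. In Case C the lemma gives $r_J'\ge r_J/2$, so $1/C_2\le\theta_k/\tilde\theta_k\le2C_2$, which suffices.

These bounds also give $\tilde\theta_k\ge\omega_k/C'$. Since $\omega_k$ increases, $q_k^{(j)}\ge\omega_k/C'$.

*Proof of (ii) at high frequencies.* Let $m_{j-1}$ have $J'$ cells and point masses. Let $N_{\rm old}$ count the internal frequencies of the old cells, and let $\tilde N$ count the $\tilde\theta_k$. With the old cells frozen and $z\ge C'$, the counting functions of $m_{j-1}$ and $m_j$ are $J'$ and $J'+\tilde N(z)$.

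Now apply Lemma 4.1 to the old cells in turn. For $z\ge C'$, the counting functions of $m_{j-1}$ and $m_j$ on $X$ lie between the values at $z\pm C'z^{-2\gamma}$ of
$$N_{\rm old}+J'\qquad\text{and}\qquad N_{\rm old}+J'+\tilde N,$$
respectively. Hence $|p_k^{(j)}-q_k^{(j)}|\le C'(q_k^{(j)})^{-2\gamma}$ whenever $q_k^{(j)}\ge C'$. As $q_k^{(j)}\ge\omega_k/C'$, this proves (ii) when $q_k^{(j)}\ge Z$, for some $Z$ that does not depend on the choices at stage $j$.

*Proof of (ii) at low frequencies.* If $q_k^{(j)}<Z$, then $\omega_k\le C'Z$. So it suffices to make $\sup_k|(p_k^{(j)})^{-2}-(q_k^{(j)})^{-2}|$ uniformly small. Apart from $\tilde\theta_{k(0)}$ in Case B, all the $\tilde\theta_k$ are as large as we wish. In Case A the cell tends to the point mass it replaces, and in Case C its mass tends to zero. In both cases $T_{m_j}-T_{m_{j-1}}\to0$ uniformly.

In Case B, first replace the new cell by a point mass at $t$. This adds
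$$\theta_{k(0)}^{-2}\big(\langle u,e_t\rangle_H-v(t)/\sqrt t\big)^2$$
to $b_{m_{j-1}}$, where $e_t$ represents $u\mapsto u(t)/\sqrt t$. We have $\|e_t\|\to1$ and $e_t\to0$ weakly. By (4.3), $v(t)/\sqrt t\to0$. So the new operator is $T_{m_{j-1}}+\theta_{k(0)}^{-2}e_t\otimes e_t+o(1)$.

The $T_{m_{j-1}}$ form a compact family of compact operators, so $T_{m_{j-1}}e_t\to0$ uniformly. Thus the eigenvalues approach those of $T_{m_{j-1}}$ together with $\theta_{k(0)}^{-2}$. Once $t$ is fixed, the cell tends to the point mass as $s\to\infty$. This proves (ii).

The last assertion follows from (ii) for large $k$, and from compactness for the remaining $k$. □

## 5. Weighted Wasserstein tests with a prescribed limit law

**Theorem 5.1.** *Let $f$ be positive and $C^3$ on $\{0<F<1\}$ and satisfy (1.1) and (1.4). Let $(\lambda_k)$ satisfy (1.5). Then there is a strictly positive admissible weight $w$ with spectrum $(\lambda_k)$ such that, under the null hypothesis and for some constants $c_n$,*
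$$n\mathcal R_n^w-c_n\to_d\sum_k\lambda_k(Z_k^2-1).$$
*If $\sum\lambda_k<\infty$, then $n\mathcal R_n^w\to_d\sum\lambda_kZ_k^2$.*

**Proof.** After reflecting the data if necessary, we may assume that $\liminf_{t\to0}\bar g(t)=0$.

*Step 1: the choices.* Before stage $j$, consider the set consisting of $\Omega$, the $\omega_k$ with $k\in S_{j-1}$, and in Case B the point $\omega_{k(0)}$. It differs from $\Omega$ by finitely many points, so the infimum $d_j$ of the distances between its points is positive. The sequence $d_j$ is non-increasing, and the set contains all $\omega_k$ with $k\in S_j$. Apply Proposition 4.2 with
$$\eta=\eta_j=2^{-j}\min(\eta_0,\ d_j\omega_1^\gamma/5).$$

Let $m_j'$ be the new cell. Its mass can be made arbitrarily small in Case C, and (4.3) applies in Case B. So we may also require, for all parameter values:

(a) $|\mathcal N(m_j)-\mathcal N(m_{j-1})|\le2^{-j-1}$ and, if $j\ge3$, $\int(1+Q^2)g^2\,dm_j'\le2^{-j}$;

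(b) in Case C, $\mathcal E(m_j',y)+\mathcal E^*(m_j',y)\le2^{-j}$ for all $y$;

(c) in Case B, $t\le1/j$, the cell lies in $\mathcal T\cap[t/2,3t/2]$, and $\mathcal E(m_j',y)\le2^{-j}$ for $y\ge\min\operatorname{supp}m_{j-1}$.

Because of Case B, every positive index is eventually used.

*Step 2: a fixed point.* Put $\Delta_k^{(j)}=p_k^{(j)}-q_k^{(j)}$. On $\prod_{k\ge0}\Theta_k$ define a map by
$$\theta_0\mapsto1+\theta_0-\lim_j\mathcal N(m_j),\qquad\theta_k\mapsto\Big(\omega_k-\sum_{l\ge j}\Delta_k^{(l)}\Big)\frac{\theta_k}{\tilde\theta_k}\quad(k\in\Lambda_j).$$
The limit and the series converge uniformly, so the map is continuous. By (a) and Proposition 4.2, it sends this compact convex set into itself. By the Schauder–Tychonoff theorem it has a fixed point, at which we work from now on. There $\mathcal N(m_j)\to1$, and $\tilde\theta_k=\omega_k-\sum_{l\ge j}\Delta_k^{(l)}$ for $k\in\Lambda_j$.

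We claim that
$$p_k^{(j)}=\omega_k-\sum_{l>j}\Delta_k^{(l)},\qquad k\in S_j. \tag{5.1}$$
This is vacuous for $j=0$. If it holds for $j-1$, the numbers to be rearranged at stage $j$ are $\omega_k-\sum_{l\ge j}\Delta_k^{(l)}$, $k\in S_j$. Each is within $d_j/5$ of $\omega_k$, so they are already in increasing order. Hence they are the $q_k^{(j)}$, and (5.1) follows.

For large $j$ the set $S_j$ contains $1,\dots,k$. So (5.1) gives $\nu_k(m_j)\to\lambda_k$. The $m_j$ increase for $j\ge2$, and therefore $\nu_k(m_j)\le\lambda_k$ for these $j$.

*Step 3: the limit measure.* Let $m=\sum_{j\ge1}m_j'$. Every gap is eventually split, and the two end gaps shrink to zero length. Inside any other gap the constants $\kappa$ stay bounded. By (4.4), each generation of splittings there covers at least a fixed fraction of what remains. So the cells cover almost all of $(0,1)$. Hence $w=g^2\,dm/dt$ is strictly positive after a change on a null set. By (a) it is a weight, and $\mathcal N(m)=1$.

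By (2.2), $\bar\nu_{k+2}(m_j)\le\lambda_k$. To bound $\bar\nu_1(m_j)$, take $u\in H$ of norm one, and let $v$ minimize $b_{m_j}(u,\cdot)$. Then $b_{m_j}(u,v)\le\lambda_1$, and (4.2) bounds $|v|$. So
$$\int u^2dm_j\le2\lambda_1+2\int v^2dm$$
is bounded uniformly in $u$ and $j$.

The Hilbert–Schmidt norms of the $K_{m_j}$ are therefore bounded, and monotone convergence gives (1.2). It follows that $K_{m-m_j}\to0$ in Hilbert–Schmidt norm. With (a), this gives $b_{m_j}\to b_m$ in norm. Hence $\nu_k(m)=\lambda_k$ for all $k$.

*Step 4: the end-points.* As $y\to0$, the first stage $j(y)$ whose cell meets $(0,y)\cup(1-y,1)$ tends to infinity. By (b) and (c), every cell $m_j'$ meeting this set contributes at most $2^{-j}$ to $\mathcal E(m,y)+\mathcal E^*(m,y)$, with one possible exception.

The exception is the earliest Case B cell that meets $(0,y)$. By (4.3) it contributes at most $15/\theta_{k(0)}^2\le60\lambda_{k(0)}$, and its index $k(0)$ tends to infinity with $j(y)$. So $\mathcal E(m,y)+\mathcal E^*(m,y)\to0$, and Proposition 2.1 completes the proof. □

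**Corollary 5.2.** *Let $f$ be positive and $C^3$ on $\{0<F<1\}$ and satisfy (1.1).*

(i) *The Shapiro–Wilk sequence $1/(k+2)$ is the spectrum of an admissible weight if and only if (1.4) holds.*

(ii) *Assume (1.4). Let $(\lambda_k)$ be positive and strictly decreasing, and suppose the increments of $\lambda_k^{-1/2}$ have a limit in $[0,\infty]$. Then $(\lambda_k)$ is the spectrum of an admissible weight if and only if*
$$\sum\lambda_k^2<\infty\quad\text{and}\quad\inf k^2\lambda_k>0 .$$
*In particular, for $c,s>0$, the sequence $ck^{-s}$ is a spectrum if and only if $1/2<s\le2$.*

(iii) *Assume (1.4). Take any other family satisfying the standing assumptions, and any admissible weight for it that is positive and $C^1$ on some interval. If its spectrum has no repeated terms, it is also the spectrum of a strictly positive admissible weight for $F$.*

**Proof.** Combine Theorems 2.2 and 5.1. For (ii), note that increments tending to infinity force $k^2\lambda_k\to0$. □

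**Example 5.1** *Classical limit laws.* The normal, logistic, Gumbel, exponential, gamma, Weibull and Student families, with any shape parameter fixed, satisfy the hypotheses of Theorem 5.1. The sequences $1/(k+2)$, $1/(\pi k)^2$ and $1/(k(k+1))$ satisfy (1.5). So each of these families has a positive weight for which $n\mathcal R_n^w$, after centring, has the Shapiro–Wilk limit. Each also has positive weights for which $n\mathcal R_n^w$ itself has the Cramér–von Mises or the Anderson–Darling limit of a *simple* hypothesis, although two parameters are fitted.

**Example 5.2** *Bounded weights do not suffice.* For the density proportional to $e^{-x^4}$, the function $g(t)$ is of order $t\log^{3/4}(1/t)$ at $0$, and likewise at $1$. Hence $\int t(1-t)g^{-2}dt<\infty$, and every bounded weight has a summable spectrum. The Shapiro–Wilk law is thus attained for this family, but only by unbounded weights. For the uniform family (1.4) fails, and no admissible weight attains it.

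**Example 5.3** *Size conditions do not suffice.* The sequence $\lambda_k=k^{-1}+2^{-\lfloor\log_2k\rfloor}$ is strictly decreasing and of order $1/k$, like the Shapiro–Wilk sequence. But $\lambda_{k+1}/\lambda_k\to2/3$ along $k=2^n-1$. By Theorem 2.2(ii), it is not the spectrum of any admissible weight for any family considered here.
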